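# Computing Edge Posteriors in Bayesian Networks by Summing over Orders with Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the exact computation of edge posteriors in Bayesian networks under a modular structure prior. Tian and He (2009) proved that, for $n$ variables and bounded indegree, all $n(n-1)$ edge posteriors can be obtained in $O(n3^n)$ time. Their proof combines three inclusion-exclusion arguments with a decomposition of each network into ancestors and nonancestors of a node. In this paper we give a shorter proof, which uses one fact about graphs: if node orders may have ties, and each tie counts as a factor $-1$, then summing over orders counts every network exactly once. The rest is a forward-backward computation of path weights. The proof needs no indegree bound and gives $O(3^n)$ time for all edges, with the same $O(n2^n)$ memory.

## 1 Introduction

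A Bayesian network describes the dependencies among random variables by a directed acyclic graph (DAG). Data rarely single out one DAG, so it is common to report the posterior probability of each edge. Such a probability is a sum over superexponentially many graphs.

The sum becomes easy once an order of the nodes is fixed, because the nodes can then choose their parents independently. Friedman and Koller (2003) exploited this by sampling orders. Koivisto and Sood (2004) summed over all orders by dynamic programming, and Koivisto (2006) treated all edges at once by a forward-backward computation. These methods count a DAG once for every order it is consistent with, which distorts the prior. Kuipers and Moffa (2017) avoid the distortion in sampling by assigning each DAG a single ordered partition, at the price of a constraint linking consecutive parts.

Tian and He (2009) summed over DAGs directly, using weighted forms of the recurrence of Robinson (1973). Their main theorem states that, under a modular prior and a fixed maximum indegree, all edge posteriors can be computed in $O(n3^n)$ time. Pensar *et al.* (2020) obtained the same bound for causal effects and ancestor relations. Koivisto and Röyskö (2020) lowered the cost of one weighted sum over DAGs to $O(2.985^n)$ with fast rectangular matrix multiplication.

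We prove the theorem of Tian and He by returning to orders. The overcounting cancels when orders with ties are included with alternating signs, and after that Koivisto's argument applies almost unchanged. The ingredients have earlier sources. The cancellation (Proposition 1) is a special case of the reciprocity theorem for order polynomials [Stanley, 1970], and we prove it directly in a few lines. Green *et al.* (2026) express weighted DAG sums as signed sums over chains of subsets, as Proposition 2 does, deriving them from a source-removal recurrence. The forward-backward step follows [Koivisto, 2006]. Our contribution is to combine these ideas into a proof that needs neither a decomposition of DAGs nor a separate counting argument for each recurrence.

Section 2 fixes the notation. Section 3 treats a single feature and Section 4 treats all edges. No cited result is used in the proofs. Section 5 gives an example and a comparison with earlier proofs, and Section 6 concludes.

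## 2 Bayesian Averaging over Network Structures

Let $V=\{1,\ldots,n\}$ index the variables, and let $Pa_i$ be the parent set of node $i$ in a DAG $G$ on $V$. We work in the model of [Tian and He, 2009], where the likelihood of the data $D$, the prior, and the feature of interest all factor over the nodes:

$$P(D|G)=\prod_i score_i(Pa_i:D),\qquad P(G)=\prod_i Q_i(Pa_i),\qquad f(G)=\prod_i f_i(Pa_i).$$

The scores and the functions $Q_i$ are nonnegative, and each $f_i$ takes values in $\{0,1\}$. For the edge feature $u\to v$, the function $f_v$ indicates whether $u\in Pa_v$, and every other $f_i$ equals 1. Writing $B_i(Pa_i)\equiv f_i(Pa_i)Q_i(Pa_i)\,score_i(Pa_i:D)$, we have

$$P(f,D)=\sum_G\prod_{i\in V}B_i(Pa_i).\tag{1}$$

The constant feature $f\equiv1$ gives $P(D)$, which is assumed positive, and $P(f|D)=P(f,D)/P(D)$. A maximum indegree $k$ is imposed by setting $B_i$ to zero on sets with more than $k$ elements. As in [Tian and He, 2009], the local scores are taken as available, and arithmetic operations and table lookups have unit cost.

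For $U\subseteq V-\{i\}$ define

$$A_i(U)\equiv\sum_{Pa_i\subseteq U}B_i(Pa_i).\tag{2}$$

These sums are tabulated in the standard way. Start from the table $B_i$ and, for each $j\ne i$ in turn, add the entry at $U-\{j\}$ to the entry at $U$ for all $U$ containing $j$. For all $i$ together this takes $O(n^22^n)$ time, which is within $O(3^n)$, and $O(n2^n)$ memory.

## 3 Computing the Posterior of One Feature

A *layering* of a set $S$ is a sequence $\sigma=(T_1,\ldots,T_m)$ of disjoint nonempty sets with union $S$. It is an order in which the nodes of each layer are tied. Its *sign* is

$$\operatorname{sgn}(\sigma)\equiv(-1)^{|S|-m}=\prod_{t=1}^m(-1)^{|T_t|-1}.$$

A DAG $G$ on $S$ is *consistent* with $\sigma$, written $G\sim\sigma$, if every edge leads from a layer to a strictly later layer.

**Proposition 1** *For every DAG $G$,*

$$\sum_{\sigma:\,G\sim\sigma}\operatorname{sgn}(\sigma)=1.\tag{3}$$

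*Proof:* We use induction on the number of nodes. The graph with no nodes has only the empty layering, whose sign is 1. Otherwise let $v$ be a node without children. Deleting $v$ from a layering consistent with $G$, and dropping its layer if that becomes empty, leaves a layering consistent with $G-v$.

Fix any layering $\tau$ consistent with $G-v$, and let $r\ge0$ be the number of its layers that come after all parents of $v$. There are two ways to put $v$ back consistently. It can join one of these $r$ layers, which reverses the sign. Or it can form a new layer in one of the $r+1$ gaps before, between, or after them, which keeps the sign. The layerings that reduce to $\tau$ therefore contribute $(r+1-r)\operatorname{sgn}(\tau)=\operatorname{sgn}(\tau)$. Summing over $\tau$ gives 1 by induction. □

Now view a layering of $V$ as a *path* from $\emptyset$ to $V$ through the subsets of $V$, adding one layer at a time. A *step* $(U,T)$, where $\emptyset\ne T\subseteq V-U$, leads from $U$ to $U\cup T$ and has weight

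$$w(U,T)\equiv(-1)^{|T|-1}\prod_{i\in T}A_i(U).\tag{4}$$

The weight of a path is the product of the weights of its steps.

**Proposition 2** *$P(f,D)$ is the total weight of the paths from $\emptyset$ to $V$.*

*Proof:* Multiply the term of $G$ in Eq. (1) by the left side of Eq. (3) and exchange the sums:

$$P(f,D)=\sum_\sigma\operatorname{sgn}(\sigma)\sum_{G:\,G\sim\sigma}\prod_{i\in V}B_i(Pa_i).$$

For $\sigma=(T_1,\ldots,T_m)$ put $U_t=T_1\cup\cdots\cup T_{t-1}$. The DAGs consistent with $\sigma$ arise by letting each $i\in T_t$ choose any $Pa_i\subseteq U_t$, independently of the other nodes, since no such choice can create a cycle. Hence the inner sum is $\prod_t\prod_{i\in T_t}A_i(U_t)$. Multiplying by the sign gives $\prod_t w(U_t,T_t)$. □

Let $R(U)$ be the total weight of the paths from $U$ to $V$, so that $P(f,D)=R(\emptyset)$. Grouping paths by their first step gives

$$R(V)=1,\qquad R(U)=\sum_{\emptyset\ne T\subseteq V-U}w(U,T)\,R(U\cup T)\quad\text{for }U\ne V.\tag{5}$$

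There are fewer than $3^n$ steps, because each node lies in $U$, in $T$, or in neither. For a fixed $U$, the weights can be tabulated in constant time each from $w(U,\{i\})=A_i(U)$ and

$$w(U,T\cup\{i\})=-A_i(U)\,w(U,T)\quad\text{for }i\notin U\cup T.\tag{6}$$

We evaluate Eq. (5) in order of decreasing $|U|$, keeping the weights only for the current $U$. Doing this for $f$ and for the constant feature proves the following.

**Theorem 1** *The posterior $P(f|D)$ of a modular feature can be computed in $O(3^n)$ time and $O(n2^n)$ memory.*

## 4 Computing the Posteriors of All Edges

In this section $A_i$, $w$ and $R$ refer to the constant feature, so $R(\emptyset)=P(D)$.

### 4.1 Cutting a path at one step

Let $L(S)$ be the total weight of the paths from $\emptyset$ to $S$. Grouping paths by their last step gives

$$L(\emptyset)=1,\qquad L(S)=\sum_{U\subsetneq S}L(U)\,w(U,S-U)\quad\text{for }S\ne\emptyset.\tag{7}$$

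The paths from $\emptyset$ to $V$ that use a given step $(U,T)$ have total weight $L(U)w(U,T)R(U\cup T)$. So, for $v\notin U$, the paths that add $v$ in a step starting at $U$ have total weight

$$M_v(U)\equiv\sum_{T:\,v\in T\subseteq V-U}L(U)\,w(U,T)\,R(U\cup T).\tag{8}$$

Define also

$$\rho_{uv}(U)\equiv1-\frac{A_v(U-\{u\})}{A_v(U)},\tag{9}$$

with $\rho_{uv}(U)\equiv0$ when $A_v(U)=0$. This is the fraction of $A_v(U)$ contributed by parent sets containing $u$. It is the familiar probability of an edge given an order [Friedman and Koller, 2003].

**Proposition 3** *For all $u\ne v$,*

$$P(u\to v,D)=\sum_{U\subseteq V-\{v\}}\rho_{uv}(U)\,M_v(U).\tag{10}$$

*Proof:* Passing from the constant feature to $u\to v$ leaves $A_i$ unchanged for $i\ne v$ and multiplies $A_v(U)$ by $\rho_{uv}(U)$. This also holds when $A_v(U)=0$, since its nonnegative terms then all vanish. Every path from $\emptyset$ to $V$ has exactly one step $(U,T)$ with $v\in T$, so its weight is multiplied by $\rho_{uv}(U)$ for that $U$. Apply Proposition 2 to the edge feature and group the paths by $U$. □

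### 4.2 The algorithm

Figure 1 evaluates these formulas. In Step 3 the value $L(U)$ is complete when $U$ is reached, because all its terms come from smaller sets.

> **Algorithm** Posteriors of all edges
>
> 1. Tabulate every $A_i$ for the constant feature. Time $O(n^22^n)$.
> 2. Compute $R$ by Eq. (5). Time $O(3^n)$.
> 3. Set $L(\emptyset)=1$ and all other entries of $L$ to 0. For each $U\subsetneq V$, in order of increasing size:
>
>    (a) Tabulate $w(U,\cdot)$, and add $L(U)w(U,T)$ to $L(U\cup T)$ for each step $(U,T)$. Total time $O(3^n)$.
>
>    (b) Compute $M_v(U)$ for every $v\notin U$ by Eq. (8). Total time $O(n3^n)$.
> 4. For each edge, evaluate Eq. (10) and divide by $R(\emptyset)$. Total time $O(n^22^n)$.

Figure 1: The forward-backward computation over layerings.

The bound for Step 3(b) holds because each step $(U,T)$ occurs in at most $n$ of the sums (8). The algorithm keeps $O(n)$ tables with at most $2^n$ entries each. It therefore runs in $O(n3^n)$ time and $O(n2^n)$ memory, and **this proves the theorem of Tian and He.**

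The factor $n$ in Step 3(b) is easily removed. Fix $U$ and tabulate $c(T)=L(U)w(U,T)R(U\cup T)$ on the subsets of $V-U$, with $c(\emptyset)=0$. Pick a node $v\notin U$ and obtain $M_v(U)$ by adding the entries whose sets contain $v$. Then eliminate $v$ by merging each pair of entries $c(T)$, $c(T\cup\{v\})$, where $v\notin T$, into their sum at $T$. This halves the table and preserves the required sum for every remaining node. Repeating it yields all $M_v(U)$ in $O(2^{n-|U|})$ time, and $\sum_U2^{n-|U|}=3^n$. We have proved our main result.

**Theorem 2** *Under a modular structure prior, with any maximum indegree or with none, the posteriors of all $n(n-1)$ edges can be computed in $O(3^n)$ total time and $O(n2^n)$ memory.*

## 5 Example and Comparison

### 5.1 Three nodes

Take $n=3$ and all $B_i\equiv1$, so that the unnormalized sums count DAGs and $A_i(U)=2^{|U|}$. The tables depend only on the size of $U$.

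| Size of $U$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $R(U)$ | 25 | 12 | 4 | 1 |
| $L(U)$ | 1 | 1 | 3 | 25 |
| $M_v(U)$, $v\notin U$ | 5 | 4 | 12 | – |

Here $\rho_{uv}(U)$ is $1/2$ if $u\in U$ and 0 otherwise, so Eq. (10) gives $(4+12)/2=8$. Indeed, 8 of the 25 DAGs on three nodes contain a given edge.

### 5.2 Comparison of proofs

The quantities computed here agree with those of [Tian and He, 2009]. In their notation,

$$R(U)=RR(V-U),\qquad L(U)=H(U),\qquad M_v(U)=A_v(U)H(U)K_v(U).$$

The difference lies in what must be proved. They define $RR$ and $H$ as sums over two different families of graphs. They derive a recurrence for the first by inclusion-exclusion over roots, and for the second by inclusion-exclusion over sinks. To join the two, they cut a DAG at the ancestors of $v$, apply a third inclusion-exclusion to graphs whose only sink is $v$, and rearrange the resulting double sum. Cutting at the descendants of $v$, an alternative they mention, still calls for a graph decomposition and a recurrence for each side of the cut.

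Here all three formulas come from a single sum over paths, grouped by the first step, by the last step, or by the step that adds $v$. We never need to know which graphs $L$, $R$ or $M_v$ count.

Two other routes to the time bound rely on general tools. One can run the algorithm of [Koivisto and Röyskö, 2020] once per edge. This is asymptotically faster than Theorem 2, but it requires the sink recurrence, fast rectangular matrix multiplication, and an analysis of sparse submatrices. One can also differentiate the single-feature algorithm of Tian and He by the theorem of Baur and Strassen (1983). This gives $O(3^n)$ time as well, so the improved time bound is already implicit in the literature. That route requires both the root recurrence and the differentiation theorem, and applied directly it stores $\Theta(3^n)$ intermediate values.

## 6 Conclusion

We have given a short, self-contained proof that all edge posteriors under a modular prior can be computed in $O(n3^n)$ time, and in fact in $O(3^n)$ time without an indegree bound. The proof also shows how the order-based and DAG-based algorithms are related. Allowing only single-node layers gives the order-based sum of Koivisto and Sood. Allowing all layers, with signs, removes its bias and raises the number of steps from $n2^{n-1}$ to $3^n-2^n$.

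## References

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

N. Friedman and D. Koller. Being Bayesian about network structure. *Machine Learning*, 50:95–125, 2003.

R. Green, C. Holmes, and M. S. Im. Multisymmetric polynomials on set-theoretic quiver representations. arXiv:2606.16956, 2026.

M. Koivisto. Advances in exact Bayesian structure discovery in Bayesian networks. In *Proceedings of UAI*, 2006. arXiv:1206.6828.

M. Koivisto and A. Röyskö. Fast multi-subset transform and weighted sums over acyclic digraphs. arXiv:2002.08475, 2020.

M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, 5:549–573, 2004.

J. Kuipers and G. Moffa. Partition MCMC for inference on acyclic digraphs. *Journal of the American Statistical Association*, 112:282–299, 2017. arXiv:1504.05006.

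J. Pensar, T. Talvitie, A. Hyttinen, and M. Koivisto. A Bayesian approach for estimating causal effects from observational data. In *Proceedings of AAAI*, 2020.

R. W. Robinson. Counting labeled acyclic digraphs. In *New Directions in the Theory of Graphs*, pages 239–273. Academic Press, 1973.

R. P. Stanley. A chromatic-like polynomial for ordered sets. In *Proceedings of the Second Chapel Hill Conference on Combinatorial Mathematics and Its Applications*, pages 421–427, 1970.

J. Tian and R. He. Computing posterior probabilities of structural features in Bayesian networks. In *Proceedings of UAI*, pages 538–547, 2009. arXiv:1205.2612.
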